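# Tails of Variance-Reduced Returns: An Inverse Cubic Law for Behaviour Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A well-designed behaviour policy gives return estimates of lower variance than on-policy sampling. It also replaces a bounded return by a series of products of importance weights, which can have a power-law tail. We determine how heavy this tail can be. Under the one-step optimal behaviour policy, the off-policy TD(λ) return deviates from its mean by $z$ or more with probability at most $240B\sigma^2/z^3$, where $B$ and $\sigma^2$ are the on-policy bound and variance. This holds for every MDP, critic, discount factor and trace parameter, with no truncation and no bound on the weights. The exponent three is exact. For every $p>3$ the $p$-th moment can be infinite, and every stationary behaviour policy that makes it finite can have exponentially larger variance. The globally variance-optimal policy is less safe than the one-step policy: its worst-case exponent is two. Finally, changing one exponent in the design gives any desired tail exponent, at a cost in variance reduction of optimal order.

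## 1 Introduction

Reinforcement learning (RL) algorithms rely on sampled returns, and sampling on-policy does not minimize their variance. Liu and Zhang (2024) showed that the behaviour policy $\hat\mu\propto\pi\sqrt{\hat q}$ does at least as well as the target policy $\pi$, where $\hat q$ is the second moment of the on-policy return. Behaviour policy optimization (BPO), due to Goodall, Hamel-De le Court and Belardinelli (2025), carries this design to discounted online RL and combines it with an importance sampling (IS) version of the TD(λ) return.

The discounted setting raises a question that variance cannot answer. The on-policy return is bounded. The off-policy return satisfies a random affine recursion whose multiplier, the discounted IS ratio, can exceed one. Such recursions typically have power-law tails (Kesten 1973; Goldie 1991). Moreover, $\hat\mu$ creates large ratios deliberately, by avoiding actions with small $\hat q$. Goodall et al. argue that the design should keep the weights well behaved, but they still truncate them in practice. We therefore ask: *how heavy are the tails that variance reduction creates?*

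**Contributions.** Define the tail exponent of a return as the supremum of the orders of its finite moments. Table 1 summarizes our answer.

| Behaviour policy | Worst-case tail exponent | Theorem |
|---|---|---|
| On-policy, $\pi$ | $\infty$ (bounded) | |
| Tempered, $\mu_p\propto\pi\hat q^{1/(p-1)}$, $p\ge3$ | $p$ | 5 |
| One-step optimal, $\hat\mu\propto\pi\sqrt{\hat q}$ | $3$ | 1, 3 |
| Globally optimal, $\mu^*$ | $2$ | 4 |

*Table 1: Infimum of the tail exponent over finite MDPs and critics, for any fixed $\gamma\lambda\in(0,1)$.*

Our main result is a cubic tail bound for $\hat\mu$ whose constant does not depend on the horizon, the size of the MDP or the IS ratios. We show that no stationary design can guarantee a higher moment without sometimes losing an unbounded factor in variance. We also derive a third-moment bound for the truncated estimator used in BPO, and a confidence bound for sample means whose heavy-tail term is optimal up to a logarithm. The paper is theoretical and reports no experiments.

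## 2 Related Work

**Variance reduction and off-policy RL.** Retrace (Munos et al. 2016) and V-trace (Espeholt et al. 2018) control products of IS ratios by truncation. Metelli, Russo and Restelli (2021) obtain sub-Gaussian estimates by transforming the weights. Heavy tails have been studied for Gaussian policies (Metelli et al. 2018), in high-confidence evaluation (Thomas, Theocharous and Ghavamzadeh 2015) and in PPO gradients (Garg et al. 2021). For general behaviour policies, even the variance can grow exponentially with the horizon (Liu, Bacon and Brunskill 2020). These works do not analyse the tails produced by a variance-reducing design.

**Off-policy evaluation.** Hanna et al. (2017) search for a low-variance behaviour policy by gradient descent. The closest work to ours is that of Liu and Zhang (2024), who introduced the one-step and globally optimal designs, and of Goodall et al. (2025). The extended version of the former paper adds an approximation analysis and a high-probability sample complexity bound. Related designs incorporate baselines (Liu, Chen and Zhang 2025), several targets (Jain, Hanna and Precup 2024) and policy gradients (Huang et al. 2026). All of them optimize a second moment.

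The square-root rule is also used in stochastic simulation (Choe, Byon and Chen 2015). L'Ecuyer et al. (2010) stress that higher moments of IS estimators need separate analysis. We know of no earlier tail bound of order above two for these sequential designs that is uniform over MDPs. Our martingale tools are classical (Burkholder 1973). The new ingredient is the supermartingale to which they are applied.

## 3 Background

### 3.1 Preliminaries for RL

We consider a finite MDP with discount factor $\gamma\in(0,1)$. Rewards may be random and take finitely many values. A terminal state is an absorbing state with zero reward. The target policy $\pi$ has value function $v_\pi$, and we delete the actions that it never takes. Policies are stationary. Expectations $\mathbb E_\mu$ and variances $\mathbb V_\mu$ refer to trajectories of $\mu$ started at a fixed state $s$.

### 3.2 Off-policy Corrections in RL

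Fix a critic $V$, which is any function of the state, and a trace parameter $\lambda\in(0,1]$. Write
$$\beta=\gamma\lambda,\qquad \rho_t=\frac{\pi(A_t|S_t)}{\mu(A_t|S_t)},\qquad \rho_{0:t}=\prod_{i=0}^t\rho_i,\qquad \Delta_t=R_{t+1}+\gamma V(S_{t+1})-V(S_t).$$
The truncated IS-TD(λ) return of Goodall et al., with the critic in place of $v_\pi$, is
$$G^{\mathrm{TIS},\lambda}=V(S_0)+\sum_{t\ge0}\beta^t\Big(\prod_{i<t}\min(\bar c,\rho_i)\Big)\min(\bar\rho,\rho_t)\,\Delta_t. \tag{1}$$
Except in Section 5.2 we study the untruncated case,
$$G=V(S_0)+Z,\qquad Z=\sum_{t\ge0}\beta^t\rho_{0:t}\Delta_t. \tag{2}$$
Taking $V=0$ and $\lambda=1$ gives the per-decision IS (PDIS) return (Precup, Sutton and Singh 2000). We call $V=v_\pi$ the *exact critic*.

### 3.3 Variance Reduction

Let $B>0$ satisfy $|Z|\le B$ almost surely under $\pi$, from every state. One may always take $B=\max|\Delta|/(1-\beta)$. Define the on-policy quantities
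$$u(s)=\mathbb E_\pi[Z\mid s],\qquad q(s,a)=\mathbb E_\pi[Z\mid s,a],\qquad \hat q(s,a)=\mathbb E_\pi[Z^2\mid s,a],$$
$$\sigma^2(s)=\mathbb V_\pi(Z\mid s),\qquad \sigma^2(s,a)=\hat q(s,a)-q(s,a)^2.$$
Let $\Lambda$ be the set of policies for which $\mu(a|s)=0$ implies $\hat q(s,a)=0$. Every $\mu\in\Lambda$ gives $G$ the same mean $V(s)+u(s)$ (Appendix A.1). This mean is $v_\pi(s)$ if $\lambda=1$ or the critic is exact.

For $p\ge3$ define
$$\mu_p(a|s)\propto\pi(a|s)\,\hat q(s,a)^{1/(p-1)}, \tag{3}$$
with $\mu_p=\pi$ at states where $\hat q$ vanishes for all actions. The *one-step optimal policy* is $\hat\mu=\mu_3$. For PDIS it is the policy of Liu and Zhang that BPO uses. A *globally optimal policy* $\mu^*$ minimizes the variance of $G$ over $\Lambda$.

**Example.** Consider a single decision between two equally likely actions. The first pays a fair sign $\pm1$. The second pays a fair sign with probability $\varepsilon$, and zero otherwise. With $V=v_\pi=0$ we have $B=1$ and $\hat q=(1,\varepsilon)$.

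Under $\hat\mu$ the variance falls from $(1+\varepsilon)/2$ to $(1+\sqrt\varepsilon)^2/4$. The second action now has ratio $z=(1+\sqrt\varepsilon)/(2\sqrt\varepsilon)$ and probability $1/(2z)$. Since $\sqrt\varepsilon=1/(2z-1)$,
$$\Pr\nolimits_{\hat\mu}(|G|\ge z)\ \ge\ \frac{\varepsilon}{2z}\ \ge\ \frac1{8z^3}. \tag{4}$$
Every $z\ge1$ arises for some $\varepsilon$. So halving the variance can make the fourth moment arbitrarily large.

**Remark 1.** In (3) the design is matched to the estimator. Theorem 2 of Goodall et al. asserts variance reduction for the PDIS design combined with the exact-critic estimator, and that assertion fails as stated. Take two equally likely terminating actions with rewards $1$ and $3$. The PDIS design is $(1/4,3/4)$, and it raises the variance of $2+\rho_0(R_1-2)$ from $1$ to $4/3$. The proof uses $\mathbb E[\rho_t]=1$ after conditioning on the action. We do not rely on that theorem, and we treat the tails of this combination separately in Section 5.2.

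## 4 Tails of Off-policy TD(λ)

One might expect the rare events of the example to compound along a trajectory and produce still heavier tails. The following lemma explains why they do not.

**Lemma 1.** *Let $p\ge3$, and let $\rho=\pi(a|s)/\mu_p(a|s)$ with $a\sim\mu_p(\cdot|s)$. Then:*

1. $|\rho\,q(s,a)|\le B$;
2. $\mathbb E[\rho^2\hat q(s,a)]-u(s)^2\le\sigma^2(s)$;
3. $\mathbb E[\rho^p\sigma^2(s,a)]\le\sigma^2(s)$.

The proof is in Appendix A.2. For $p=3$, part 2 is the familiar one-step variance reduction. Part 3 says that the *cube* of the accumulated weight, multiplied by the remaining on-policy variance, is a supermartingale under $\hat\mu$. Large weights can therefore accumulate only where little randomness remains.

**Theorem 1 (Inverse Cubic Law).** *For every MDP, critic, $\gamma$, $\lambda$, state $s$ and $z>0$,*
$$\Pr\nolimits_{\hat\mu}\big(|G-\mathbb E_{\hat\mu}G|\ge z\big)\ \le\ \frac{240\,B\,\sigma^2(s)}{z^3}.$$
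*Moreover, in each finite MDP the tail exponent under $\hat\mu$ is strictly greater than $3$.*

The proof is in Appendix A.3. By (4), the best constant lies between $1/8$ and $240$. Finiteness of the state and action spaces is needed only for the last sentence. We next ask whether the third moment itself obeys a horizon-free bound.

**Theorem 2 (Third Moment).** *Let $G$ be the PDIS return.*

1. *If the rewards are non-negative, then $\mathbb E_{\hat\mu}[G^3]\le B\,\mathbb E_\pi[G^2]$.*
2. *There is an absolute constant $c>0$ such that, for all $\gamma$ close enough to $1$, some deterministic MDP with signed rewards, $B=1$ and $\sigma^2(s)>0$ has*
$$\mathbb E_{\hat\mu}|G-v_\pi(s)|^3\ \ge\ \frac{c\,\sigma^2(s)}{\sqrt{1-\gamma}}.$$

The proof is in Appendix A.4. Part 1 is exactly the bound that boundedness gives on-policy, with the same constant. Part 2 shows that the tail bound of Theorem 1 cannot be upgraded to a moment bound in general.

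Above the third moment, there is a conflict between variance and tails that no stationary design avoids.

**Theorem 3 (Sharpness).** *Fix $\gamma$, $\lambda$ and $p>3$. There is $\eta>0$ such that, for every $n\ge1$, some MDP with $n$ non-terminal states, two actions and $V=v_\pi=0$ has the following properties.*

1. $\mathbb E_{\hat\mu}|G|^p=\infty$.
2. *Every $\mu\in\Lambda$ with $\mathbb E_\mu|G|^p<\infty$ satisfies $\mathbb V_\mu(G)\ge(1+\eta)^n\,\mathbb V_{\hat\mu}(G)$.*

The proof is in Appendix A.5. It also gives part 1 for PDIS with non-negative rewards.

The one-step policy was introduced as a tractable substitute for $\mu^*$. It turns out to have a guarantee that $\mu^*$ lacks.

**Theorem 4 (Global Optimum).** *Fix $\gamma$, $\lambda$ and $p>2$. There is an MDP with one state, two actions and $V=0$ in which a globally optimal policy exists, and every such policy has $\mathbb E_{\mu^*}|G|^p=\infty$.*

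The proof is in Appendix A.6. Minimizing the variance can thus push the estimator to the edge of having a variance at all. The example needs an inexact critic, in the following sense.

**Remark 2.** Suppose $V=v_\pi$. Let $\hat q_\mu(s,a)$ be the second moment of $Z/\rho_0$ given $(s,a)$ when later actions follow $\mu$. Suppose $\mu\in\Lambda$ satisfies the optimality equation $\mu\propto\pi\sqrt{\hat q_\mu}$ and has at most the on-policy variance at every state. Then the tail bound of Theorem 1 holds for $\mu$, with $\mathbb V_\mu(G)$ in place of $\sigma^2(s)$ (Appendix A.6).

## 5 Implementation

### 5.1 Behaviour Policy

The tempered policy $\mu_p$ needs no quantity beyond those used for $\hat\mu$. In the continuous-action loss of BPO, it replaces the coefficient $1/2$ of $\ln\hat Q$ by $1/(p-1)$. With an exact critic, $\hat q$ is the action-value function of $\pi$ for the reward $\Delta_t^2$ and discount $\beta^2$.

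**Theorem 5 (Tempering).** *Let $p\ge3$ and $\theta=2/(p-1)$.*

1. *We have $\mathbb V_{\mu_p}(G)\le\sigma^2(s)$. For a constant $C_p$ depending only on $p$, and all $z>0$,*
$$\Pr\nolimits_{\mu_p}\big(|G-\mathbb E_{\mu_p}G|\ge z\big)\le C_pB^{p-2}\sigma^2(s)\,z^{-p}.$$
*For every $r>p$, some MDP has $\mathbb E_{\mu_p}|G|^r=\infty$.*
2. *With an exact critic, $\mathbb V_{\mu_p}(G)\le\mathbb V_{\hat\mu}(G)^\theta\,\mathbb V_\pi(G)^{1-\theta}$.*
3. *If $\beta^p\ge1/2$, there is an MDP with an exact critic and $\mathbb V_{\hat\mu}(G)<\mathbb V_\pi(G)$ in which every $\mu\in\Lambda$ with $\mathbb E_\mu|G|^p<\infty$ satisfies $\mathbb V_\mu(G)\ge\mathbb V_{\hat\mu}(G)^{8\theta}\,\mathbb V_\pi(G)^{1-8\theta}$.*

The proof is in Appendix A.7. On a logarithmic scale, tempering keeps a fraction $2/(p-1)$ of the variance reduction of $\hat\mu$. At long horizons, no design with a finite $p$-th moment can guarantee more than eight times this fraction.

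### 5.2 Truncated Returns

We now consider the combination analysed by Goodall et al.: the PDIS design together with the estimator (1). We also allow the behaviour policy to be learnt inexactly.

**Theorem 6 (Truncated Returns).** *Let $\hat\mu$, $B$ and $\sigma^2$ be those of PDIS. Suppose $\mu\ge\hat\mu/K$ for some $K\ge1$ with $K^2\gamma\lambda^3<1$. Use $V=v_\pi$ in (1), with any $\bar c\in(0,\infty]$ and any finite $\bar\rho$. Then*
$$\mathbb E_\mu\big|G^{\mathrm{TIS},\lambda}-v_\pi(s)\big|^3\ \le\ \frac{2\bar\rho^{\,2}B\,\sigma^2(s)}{\big(1-\lambda(K^2\gamma)^{1/3}\big)^3}.$$

The proof is in Appendix A.8. The bound does not involve $\bar c$, so the design secures a third moment without any trace cutting. For comparison, truncation alone gives $\mathbb E[(\beta\min(\bar c,\rho))^2]\le\beta^2\bar c$. This exceeds one at $\gamma=0.99$, $\lambda=0.95$, $\bar c=1.5$, one of the settings used for BPO, and so does not even certify a finite variance.

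### 5.3 Confidence Bounds

**Corollary 1.** *Let $\bar G_n$ be the mean of $n$ independent copies of (2) under $\hat\mu$, and let $\ell=\ln(4/\delta)$. With probability at least $1-\delta$,*
$$|\bar G_n-\mathbb E_{\hat\mu}G|\ \le\ \sqrt{\frac{2\,\mathbb V_{\hat\mu}(G)\,\ell}{n}}+3\ell\Big(\frac{B\sigma^2(s)}{\delta n^2}\Big)^{1/3}.$$
*Conversely, for $n\ge8$ and $\delta\le1/4$, there is an MDP with $B=1$ in which the error is at least $(32\delta n^2)^{-1/3}$ with probability greater than $\delta$.*

The proof is in Appendix A.9. At a fixed confidence level, the leading term carries the full variance reduction and the heavy tail costs $O(n^{-2/3})$. At very high confidence, the advantage over on-policy sampling can reverse. For $\delta=1/n$, the worst-case error under $\hat\mu$ is at least of order $n^{-1/3}$, whereas Hoeffding's inequality gives $O(\sqrt{\ln n/n})$ on-policy.

## 6 Conclusion

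The one-step design controls one more moment than it was built to control, and no more. The globally optimal design can lose this extra moment, and tempering gains further moments at a cost of known order.

Our lower bounds concern stationary policies. Mixing whole trajectories of $\mu$ and $\pi$ bounds the weights (Hesterberg 1995), but it requires memory and protects only the return from the initial time, whereas online RL forms a return at every step. The best trade-off for policies with memory remains open. So do the sharp constant in Theorem 1 and the factor of eight in Theorem 5.

## Appendix A: Technical Proofs

### A.1 Preface

We split each time step into an action and a transition. Let $\mathcal F_{2t}$ be the history up to $S_t$, and $\mathcal F_{2t+1}$ the history up to $A_t$. With $\rho_{0:-1}=1$, define
$$w_{2t}=\beta^t\rho_{0:t-1},\qquad h_{2t}=\sigma^2(S_t),\qquad D_{2t}=w_{2t}\big(\rho_tq(S_t,A_t)-u(S_t)\big),$$
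$$w_{2t+1}=w_{2t}\rho_t,\qquad h_{2t+1}=\sigma^2(S_t,A_t),\qquad D_{2t+1}=w_{2t+1}\big(\Delta_t+\beta u(S_{t+1})-q(S_t,A_t)\big).$$
Thus $w_j$ and $h_j$ are $\mathcal F_j$-measurable, and $D_j$ is $\mathcal F_{j+1}$-measurable.

Let $\mu\in\Lambda$. Since $q=0$ on every action that $\mu$ omits, $\mathbb E_\mu[D_j\mid\mathcal F_j]=0$. Also
$$D_{2t}+D_{2t+1}=w_{2t+1}\Delta_t+w_{2t+2}u(S_{t+1})-w_{2t}u(S_t),$$
and $\mathbb E_\mu w_{2t+1}\le\mathbb E_\mu w_{2t}\le\beta^t$. Therefore the martingale $N_n=\sum_{j<n}D_j$ converges, almost surely and in $L^1$, to
$$N=Z-u(s).$$
It follows that $\mathbb E_\mu G=V(s)+u(s)$ and $\mathbb V_\mu(G)=\sum_j\mathbb E_\mu D_j^2$, where the sum may be infinite. From now on $\sigma^2$ abbreviates $\sigma^2(s)=h_0$.

### A.2 Auxiliary Lemmas

**Proof of Lemma 1.** Put $\alpha=1/(p-1)\le1/2$ and $M=\mathbb E_{a\sim\pi}\hat q=\sigma^2(s)+u(s)^2$. The case $M=0$ is trivial. Otherwise, sums below run over actions with $\hat q>0$. On these, $\rho=m\hat q^{-\alpha}$, where $m=\sum\pi\hat q^\alpha$. Jensen's inequality gives $m\le M^\alpha$.

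For part 1, $|\rho q|\le m\hat q^{1/2-\alpha}\le B^{2\alpha}B^{1-2\alpha}=B$.

For part 2, $\mathbb E[\rho^2\hat q]=m\sum\pi\hat q^{1-\alpha}\le M^\alpha M^{1-\alpha}=M$.

For part 3, the Cauchy–Schwarz inequality gives $u^2=(\sum\pi q)^2\le M\sum\pi q^2/\hat q$. Since $\rho^{p-1}=m^{p-1}/\hat q$,
$$\mathbb E[\rho^p\sigma^2(s,a)]=m^{p-1}\sum\pi\Big(1-\frac{q^2}{\hat q}\Big)\le M\Big(1-\frac{u^2}{M}\Big)=\sigma^2(s).\qquad\square$$

**Lemma 2.** *Under $\mu_p$, for all $j$, we have $|D_j|\le2Bw_j$, $h_j\le B^2$, and*
$$\mathbb E[D_j^2+w_{j+1}^2h_{j+1}\mid\mathcal F_j]\le w_j^2h_j, \tag{5}$$
$$\mathbb E[w_{j+1}^ph_{j+1}\mid\mathcal F_j]\le w_j^ph_j. \tag{6}$$
*For odd $j$, the right side of (6) may be multiplied by $\beta^{p-2}$.*

*Proof.* The bound on $h_j$ follows from $|Z|\le B$ under $\pi$. For even $j$, the other three claims are the three parts of Lemma 1. For (5) we use the identity
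$$\mathbb E[(\rho q-u)^2+\rho^2\sigma^2(s,a)]=\mathbb E[\rho^2\hat q]-u^2.$$

For $j=2t+1$, the variable $y=\Delta_t+\beta u(S_{t+1})$ is a conditional expectation of the on-policy sum $Z$ started at $S_t$. Hence $|y|\le B$, which gives the bound on $D_j$. The law of total variance gives
$$\sigma^2(S_t,A_t)=\mathbb V(y\mid S_t,A_t)+\beta^2\,\mathbb E[\sigma^2(S_{t+1})\mid S_t,A_t].$$
This is (5) with equality, and it implies (6) with the extra factor. $\square$

**Lemma 3.** *Under $\mu_p$, for every stopping time $\tau$,*
$$\mathbb E\Big[\sum_{j\ge\tau}D_j^2\ \Big|\ \mathcal F_\tau\Big]\le w_\tau^2h_\tau\quad\text{on }\{\tau<\infty\}. \tag{7}$$
*Moreover, for every $x>0$,*
$$\sum_j\mathbb E\big[D_j^2\mathbf 1\{w_j>x\}\big]\le\sigma^2x^{2-p}. \tag{8}$$

*Proof.* Summing (5) gives (7). For (8), let $\tau$ be the first $j$ with $w_j>x$. By (7), the left side is at most
$$\mathbb E[w_\tau^2h_\tau;\tau<\infty]\le x^{2-p}\,\mathbb E[w_\tau^ph_\tau;\tau<\infty].$$
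By (6), $w_j^ph_j$ is a non-negative supermartingale, so the last expectation is at most $\sigma^2$. $\square$

Taking $\tau=0$ in (7) gives $\mathbb V_{\mu_p}(G)\le\sigma^2$.

### A.3 Proof of Theorem 1

**Tail bound.** Take $p=3$ and fix $L>0$. We split the martingale according to the size of the weight, as in Marcinkiewicz interpolation. Let
$$I_j=\mathbf 1\{w_j\le L\},\qquad X_n=\sum_{j<n}I_jD_j,\qquad X=\lim_nX_n.$$
By (8),
$$\mathbb E(N-X)^2\le\sigma^2/L. \tag{9}$$
Since $I_jw_j^2\le\int_0^L2x\,\mathbf 1\{w_j>x\}\,dx$, inequality (8) also gives
$$\sum_j\mathbb E[I_jw_j^2D_j^2]\le2L\sigma^2. \tag{10}$$

Put $d_j=I_j\,\mathbb E[D_j^2\mid\mathcal F_j]$ and $H_n=\sum_{j<n}d_j$. Using (7), then $h_j\le B^2$ and (10),
$$\mathbb EH_n^2\le2\sum_j\mathbb E\Big[d_j\sum_{i\ge j}d_i\Big]\le2\sum_j\mathbb E[d_jw_j^2h_j]\le4B^2L\sigma^2.$$
Similarly, $|D_j|\le2Bw_j$ and (10) give $\sum_j\mathbb E[I_jD_j^4]\le8B^2L\sigma^2$.

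Apply the inequality $(x+y)^4\le x^4+4x^3y+8x^2y^2+3y^4$ to each increment of $X_n$. The terms linear in the increment have mean zero. Since $X_j^2$ is a submartingale and $d_j$ is $\mathcal F_j$-measurable, $\mathbb E[X_j^2d_j]\le\mathbb E[X_n^2d_j]$ for $j<n$. Hence
$$\mathbb EX_n^4\ \le\ 8\,\mathbb E[X_n^2H_n]+24B^2L\sigma^2\ \le\ \tfrac12\mathbb EX_n^4+32\,\mathbb EH_n^2+24B^2L\sigma^2.$$
Each $X_n$ is bounded, so we may rearrange. Fatou's lemma then gives $\mathbb EX^4\le304B^2L\sigma^2$.

Combining this with (9) and Markov's inequality,
$$\Pr(|N|\ge z)\le\Pr\big(|N-X|\ge\tfrac z3\big)+\Pr\big(|X|\ge\tfrac{2z}3\big)\le\frac{9\sigma^2}{Lz^2}+\frac{1539B^2L\sigma^2}{z^4}.$$
With $L=z/(13B)$, the right side is at most $(117+119)B\sigma^2/z^3$.

**Strict inequality.** By (5), $D_j=0$ when $h_j=0$. In a finite MDP the positive values of $h_j$ are bounded below, and $w_j\le C_1^j$ for some $C_1\ge1$. Thus, for $0<\epsilon\le1$ and a constant $C$ depending on the MDP,
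$$\mathbb E|D_j|^{3+\epsilon}\le C\,C_1^{j\epsilon}\,\mathbb E[w_j^3h_j]\le C\,C_1^{j\epsilon}\beta^{\lfloor j/2\rfloor}\sigma^2.$$
The last step uses Lemma 2. For small $\epsilon$ this bound decays geometrically in $j$, so $N\in L^{3+\epsilon}$ by Minkowski's inequality. $\square$

### A.4 Proof of Theorem 2

**Part 1.** Let $M(s)=\mathbb E_\pi[G^2\mid s]$. Let $b(s)\le B$ be the essential supremum of the on-policy return from $s$. Let $T_n(s)$ be the third moment under $\hat\mu$ of the first $n$ terms of (2). These partial sums lie between $0$ and $G$, so their first two moments are at most $v_\pi(s)$ and $M(s)$.

We prove $T_n\le bM$ by induction, starting from $T_0=0$. Write
$$R=R_1,\qquad v'=\gamma v_\pi(S_1),\qquad M'=\gamma^2M(S_1),\qquad b'=\gamma b(S_1).$$
Then $v'\le b'$, $M'\le b'v'$ and $R+b'\le b(s)$ almost surely. Expanding the cube and using the induction hypothesis,
$$T_{n+1}(s)\le\mathbb E_{\hat\mu}\big[\rho_0^3(R^3+3R^2v'+3RM'+b'M')\big].$$
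Now
$$(R+b')(R^2+2Rv'+M')-(R^3+3R^2v'+3RM'+b'M')=R^2(b'-v')+2R(b'v'-M')\ge0,$$
and $\mathbb E[R^2+2Rv'+M'\mid s,a]=\hat q(s,a)$. Therefore
$$T_{n+1}(s)\le b(s)\,\mathbb E_{\hat\mu}[\rho_0^3\hat q]\le b(s)\big(\mathbb E_{a\sim\pi}\sqrt{\hat q}\big)^2\le b(s)M(s).$$
Monotone convergence completes the proof.

**Part 2.** Let $\varepsilon=1-\gamma$ be small and put $u=1-\varepsilon$. There are two non-terminal states $s_+$ and $s_-$. In $s_\pm$ there are two actions:

- *stop* has $\pi$-probability $1-\varepsilon$, pays $\pm1$ and terminates;
- *flip* has $\pi$-probability $\varepsilon$, pays $\pm\gamma u$ and moves to $s_\mp$.

Start at $s_+$. By symmetry, the on-policy return is either $1$ or $\gamma(u-G')$, where $G'$ is a copy of itself. It therefore lies in $[-\varepsilon,1]$, so $B=1$. Solving for its first two moments gives
$$v_\pi(s_+)=u,\qquad \hat q(\mathrm{flip})=\gamma^2\sigma^2,\qquad \sigma^2=\frac{\varepsilon u}{1-\varepsilon\gamma^2}\in[\varepsilon u,\varepsilon].$$

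Let $m=u+\varepsilon\gamma\sigma\in[u,1]$. Then $\hat\mu$ stops with probability $u/m$ and flips with probability $\varepsilon\gamma\sigma/m$. If it flips exactly $k$ times, the return is $g_k$, where
$$g_0=m,\qquad g_k=(m/\sigma)(u-g_{k-1}).$$
The fixed point of this recursion is $g^*=um/(m+\sigma)$. It satisfies $|g^*-u|\le\sigma$ and, for small $\varepsilon$, $g_0-g^*\ge\sigma/2$. Hence
$$\mathbb E_{\hat\mu}|G-g^*|^3\ge\frac um\cdot\frac{\sigma^3}{8}\sum_{k\ge0}\Big(\frac{\varepsilon\gamma m^2}{\sigma^2}\Big)^k\ge\frac{u\sigma^3}8\sum_{k\ge0}(1-\varepsilon)^{3k}\ge\frac{u\sigma^3}{24\varepsilon}.$$
By Minkowski's inequality, $\|G-u\|_3\ge\sigma\big((u/(24\varepsilon))^{1/3}-1\big)$. The claim follows from $\sigma\ge\sqrt{\varepsilon u}$. $\square$

### A.5 Proof of Theorem 3

We use a standard fact. If $Z=\sum_kU_k\xi_k$, where the $\xi_k$ are independent fair signs that are independent of $(U_k)$, then
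$$\mathbb E|Z|^r\ge\mathbb E|U_k|^r\qquad(r\ge1). \tag{11}$$
This follows from conditional Jensen's inequality applied to $\xi_k$ alone, since $\frac12(|a+b|^r+|a-b|^r)\ge|b|^r$. The same argument allows an added term that is independent of $\xi_k$.

Place states $1,\dots,n$ on a cycle and start at state $1$. Let $\pi$ be uniform on two actions. Action 1 advances to the next state. Action 2 advances with probability $\varepsilon$ and otherwise terminates. Each completed lap pays an independent fair sign, and all other rewards are zero. Thus $v_\pi=0$, and we take $V=0$.

At each state $\hat q(i,2)=\varepsilon\hat q(i,1)>0$. So $\hat\mu$ takes action 2 with probability $\hat x=\sqrt\varepsilon/(1+\sqrt\varepsilon)$. A general $\mu\in\Lambda$ is described by the probabilities $x_i=\mu(2|i)\in(0,1)$. Define
$$F_r(x)=(\beta/2)^r\big[(1-x)^{1-r}+\varepsilon x^{1-r}\big].$$
This is the mean of $(\beta\rho)^r\mathbf 1\{\text{advance}\}$ over one step.

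We have $G=\sum_{k\ge1}U_k\xi_k$, where $U_k=\beta^{kn-1}\rho_{0:kn-1}\mathbf 1\{\text{lap }k\text{ is completed}\}$. Its moments are $\mathbb E_\mu U_k^r=\beta^{-r}\prod_iF_r(x_i)^k$. Consequently, with $\Phi_\mu=\prod_iF_2(x_i)$,
$$\mathbb V_\mu(G)=\beta^{-2}\sum_{k\ge1}\Phi_\mu^k. \tag{12}$$
By (11), a finite $p$-th moment forces $\prod_iF_p(x_i)\le1$.

Each $F_r$ with $r>1$ is a sum of log-convex functions, so it is log-convex. Let $\bar x$ be the average of the $x_i$. By Jensen's inequality, every $\mu\in\Lambda$ with a finite $p$-th moment satisfies
$$F_p(\bar x)\le1,\qquad \Phi_\mu\ge F_2(\bar x)^n. \tag{13}$$

Since $\hat x\le\sqrt\varepsilon$, we have $F_p(\hat x)\ge(\beta/2)^p\varepsilon^{(3-p)/2}$. As $p>3$, we can fix $\varepsilon$ so that this exceeds $1$. This proves part 1.

The set $\{F_p\le1\}$ is a compact subset of $(0,1)$. It does not contain $\hat x$, which is the unique minimizer of $F_2$. Hence $F_2\ge(1+\eta)F_2(\hat x)$ on this set, for some $\eta>0$ independent of $n$. Part 2 now follows from (12) and (13).

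If each lap pays $+1$ instead, then $\hat\mu$ is unchanged and $G\ge U_k$. So part 1 also holds with non-negative rewards and $V=0$. $\square$

### A.6 Proof of Theorem 4

There is one state, and $\pi$ is uniform on the actions $a=\pm1$. Let $c=\sqrt{1-\beta^2}$ and $K>1/c$. The reward is $(1-\beta)K+acK+\xi$, where $\xi$ is an independent fair sign. With $V=0$ we have $u=K$ and $q(a)=K(1+ac)$.

Write $\mu(a)=(1+ax)/2$ with $|x|<1$. Then
$$\mathbb E_\mu\rho^2=\frac1{1-x^2},\qquad \mathbb E_\mu(\rho q-u)^2=\frac{K^2(c-x)^2}{1-x^2}.$$
Summing $\mathbb E_\mu D_j^2$ as in Appendix A.1,
$$\mathbb V_\mu(G)=\frac{K^2(c-x)^2+1}{1-x^2}\sum_{t\ge0}\Big(\frac{\beta^2}{1-x^2}\Big)^t.$$
This equals $\big(K^2(c-x)^2+1\big)/(c^2-x^2)$ for $|x|<c$, and is infinite otherwise. It diverges as $|x|\uparrow c$, so a minimizer exists.

At $x=c-1/K$ the variance is at most $2K/c$. Every minimizer $x_K$ therefore satisfies $(c-x_K)^2\le2c/K$. Thus $x_K\to c$ as $K\to\infty$.

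At $x=c$ we have $\mathbb E_\mu(\beta\rho)^2=1$ and $\rho$ is not constant. So $\mathbb E_\mu(\beta\rho)^p>1$ by the strict form of Jensen's inequality. By continuity the same holds at $x_K$ for large $K$. Applying (11) to the reward noise at time $t$ gives
$$\mathbb E_{\mu^*}|G|^p\ge\beta^{-p}\big(\mathbb E_{\mu^*}(\beta\rho)^p\big)^{t+1},$$
which tends to infinity with $t$. $\square$

**Proof of Remark 2.** Here $u=0$, and $\mathbb V_\mu(G\mid s)=m(s)^2\le B^2$ with $m=\mathbb E_{a\sim\pi}\sqrt{\hat q_\mu}$. Redefine $h_{2t}=m(S_t)^2$ and $h_{2t+1}=(\hat q_\mu-q^2)(S_t,A_t)$. These are at most their on-policy counterparts, and so at most $B^2$.

The law of total variance gives (5) with equality, and gives (6) for odd $j$. For even $j$, we have $|\rho q|\le m\le B$ and $\mathbb E_\mu[\rho^3\hat q_\mu]\le m^2$. So Lemma 2 holds with $p=3$, and that is all the tail bound in Appendix A.3 uses. $\square$

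### A.7 Proof of Theorem 5

**Part 1.** The variance bound was noted after Lemma 3. For the tail we use the good-λ method (Burkholder 1973). Let
$$N^*=\sup_n|N_n|,\qquad Y=\sup_j\max\big(|D_j|,\,w_j\sqrt{h_j}\big).$$

If $|D_j|>y$, then $w_j>y/(2B)$. So (8) gives $\Pr(\sup_j|D_j|>y)\le(2B)^{p-2}\sigma^2y^{-p}$. If $w_j\sqrt{h_j}>y$, then $w_j^ph_j>y^pB^{2-p}$. The maximal inequality for the non-negative supermartingale $w_j^ph_j$ bounds the probability that this ever happens by $B^{p-2}\sigma^2y^{-p}$. Together,
$$\Pr(Y>y)\le(1+2^{p-2})B^{p-2}\sigma^2y^{-p}. \tag{14}$$

Let $\eta^2=3^{-p}/2$, and let $\tau$ be the first $n$ with $|N_n|>z$. On the event $\{N^*>3z,\ Y\le\eta z\}$ we have
$$\tau<\infty,\qquad w_\tau^2h_\tau\le\eta^2z^2,\qquad |N_\tau|\le2z,\qquad \sup_{n\ge\tau}|N_n-N_\tau|>z.$$
Apply Kolmogorov's maximal inequality conditionally on $\mathcal F_\tau$, using (7). This gives
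$$\Pr(N^*>3z)\le\Pr(Y>\eta z)+\eta^2\Pr(N^*>z).$$

Let $\Psi(y)=\sup_{z\le y}z^p\Pr(N^*>z)$, which is finite and non-decreasing. Multiplying the last display by $(3z)^p$ and using (14),
$$\Psi(3y)\le(3/\eta)^p(1+2^{p-2})B^{p-2}\sigma^2+\tfrac12\Psi(3y).$$
This bounds $\Psi$ uniformly in $y$ and proves the tail bound.

For sharpness, use the MDP of Appendix A.5. There $\mu_p$ takes action 2 with probability $x\le\varepsilon^{1/(p-1)}$. For $r>p$,
$$F_r(x)\ge(\beta/2)^r\varepsilon^{1-(r-1)/(p-1)},$$
which exceeds $1$ for small $\varepsilon$. So the $r$-th moment is infinite.

**Part 2.** With an exact critic, $u=0$ and the terms of (2) are martingale differences. Setting $\rho=0$ on omitted actions,
$$\mathbb V_\mu(G)=\sum_t\beta^{2t}\,\mathbb E_\pi[\rho_{0:t}\Delta_t^2].$$
The policies $\mu_p$ and $\hat\mu$ omit the same actions. Their ratios $\rho^{(p)}$ and $\hat\rho$ satisfy $\rho^{(p)}\le\hat\rho^{\,\theta}$, because $\mathbb E_{a\sim\pi}\hat q^{\theta/2}\le(\mathbb E_{a\sim\pi}\sqrt{\hat q})^\theta$. Now apply Hölder's inequality to the measure with weights $\beta^{2t}\Delta_t^2$ on times and on-policy trajectories. Its total mass is $\mathbb V_\pi(G)$, which gives the claim.

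**Part 3.** Use the MDP of Appendix A.5 with $\varepsilon=1/4$, and let $\mu\in\Lambda$ have a finite $p$-th moment. By (13),
$$(2\bar x)^{p-1}\ge\beta^p/8\ge1/16,\qquad\text{so}\qquad1-2\bar x\le\frac{\ln16}{p-1}.$$
The convex function $\ln F_2$ has derivative $6/5$ at $1/2$. Therefore
$$\ln F_2(1/2)-\ln F_2(\bar x)\le\tfrac35(1-2\bar x)\le\frac{1.67}{p-1}.$$
Also $F_2(1/2)=5\beta^2/8$ and $F_2(\hat x)=9\beta^2/16$. By (12) and (13),
$$\ln\frac{\mathbb V_\pi(G)}{\mathbb V_\mu(G)}\le\frac{1.67\,n}{p-1}-\ln\big(1-(5/8)^n\big),\qquad \ln\frac{\mathbb V_\pi(G)}{\mathbb V_{\hat\mu}(G)}\ge n\ln\frac{10}9.$$
Since $16\ln(10/9)>1.68$, for large $n$ the first logarithm is at most $16/(p-1)=8\theta$ times the second. $\square$

### A.8 Proof of Theorem 6

Let $W_t=\gamma^t\rho_{0:t-1}$, with ratios taken relative to $\mu$. On actions with $\hat q>0$, these ratios are at most $K$ times those of $\hat\mu$. On the other actions $\sigma^2(s,a)=0$. So part 3 of Lemma 1 gives
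$$\mathbb E_{a\sim\mu}[\rho^3\sigma^2(s,a)]=\sum_{a:\hat q>0}\pi\rho^2\sigma^2(s,a)\le K^2\sigma^2(s).$$
Together with $\gamma^2\,\mathbb E[\sigma^2(S_1)\mid s,a]\le\sigma^2(s,a)$, this yields
$$\mathbb E_\mu[W_t^3\sigma^2(S_t)]\le(K^2\gamma)^t\sigma^2.$$

With the exact critic, $\Delta_t$ is a conditional expectation of the centred on-policy return from $S_t$. Hence $|\Delta_t|\le2B$ and $\mathbb E_\pi[\Delta_t^2\mid S_t]\le\sigma^2(S_t)$. It follows that
$$\mathbb E_\mu\big[\min(\bar\rho,\rho_t)^3|\Delta_t|^3\mid\mathcal F_{2t}\big]\le\bar\rho^{\,2}\,\mathbb E_\pi\big[|\Delta_t|^3\mid S_t\big]\le2\bar\rho^{\,2}B\sigma^2(S_t).$$

The $t$-th term of (1) has absolute value at most $\lambda^tW_t\min(\bar\rho,\rho_t)|\Delta_t|$. Its $L^3$ norm is therefore at most $(2\bar\rho^{\,2}B\sigma^2)^{1/3}\big(\lambda(K^2\gamma)^{1/3}\big)^t$. Summing over $t$ with Minkowski's inequality completes the proof. $\square$

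### A.9 Proof of Corollary 1

We use the truncation argument of Fuk and Nagaev (1971) and the one-sided Bernstein inequality (Boucheron, Lugosi and Massart 2013, Theorem 2.10). The latter states that, for independent $Y_i\le y$ with $\sum_i\mathbb EY_i^2\le\nu$,
$$\Pr\Big(\sum_i(Y_i-\mathbb EY_i)>\sqrt{2\nu\ell}+y\ell/3\Big)\le e^{-\ell}.$$

Assume $\sigma^2>0$, since otherwise the claim is trivial. Let $X_i$ be the centred returns and put $y=(480nB\sigma^2/\delta)^{1/3}$. By Theorem 1, $\Pr(\max_i|X_i|\ge y)\le\delta/2$.

Apply Bernstein's inequality to $Y_i=\min(X_i,y)$ and to $Y_i=\min(-X_i,y)$. In both cases the means are non-positive and we may take $\nu=n\mathbb V_{\hat\mu}(G)$. Each application fails with probability at most $\delta/4$. Dividing by $n$ and using $480^{1/3}<9$ gives the upper bound.

For the converse, use the example of Section 3.3 with $z=(n/(32\delta))^{1/3}\ge1$. Its returns $G_i$ are symmetric, so Lévy's inequality gives $\Pr(|\sum_iG_i|\ge z)\ge\frac12\Pr(\max_i|G_i|\ge z)$. By (4), for $0<\delta\le1/4$,
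$$\Pr\big(|\bar G_n|\ge z/n\big)\ge\tfrac12\big(1-e^{-n/(8z^3)}\big)=\tfrac12(1-e^{-4\delta})>\delta.$$
Finally, $z/n=(32\delta n^2)^{-1/3}$. $\square$
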